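# The XZ+ZX Jacobian of a Randomly Perturbed Semidefinite Program: Optimal Exponents, Quadratic Convergence and Degenerate Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alizadeh, Haeberly and Overton proved that the Jacobian of the $XZ+ZX$ method for semidefinite programming (SDP) is nonsingular at a strictly complementary, nondegenerate solution, so that the method converges quadratically with some constant $\gamma$. We bound $\gamma$ and the inverse Jacobian when the constraint matrices are arbitrary, but normalized to be orthonormal, and the right-hand side and cost carry Gaussian noise of standard deviation $\sigma$. The unperturbed problem may be degenerate. For $\rho\ge\sigma$, the probability that there is a solution of norm at most $\rho$ with $\gamma>t$ is at most $120\,n^4\rho^{1/2}\sigma^{-3/2}/t$. The exponents of $\rho$, $\sigma$ and $t$ are optimal among bounds that are polynomial in the matrix order $n$. We also show that a segment of problems, translated by the same noise, contains on average at most $60\,n^4\rho^{1/2}\sigma^{-3/2}$ degenerate problems per unit length whose solutions all have norm at most $\rho$.

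## 1 Introduction

Fix a block diagonal structure for real symmetric $n\times n$ matrices. Write $\mathcal S$ for the space of matrices with this structure, and $N\le n^2$ for its dimension. A single block gives ordinary SDP, while $n$ blocks of order one give linear programming (LP). Put

$$A\bullet B=\mathbf{tr}\,AB,\qquad A\circ B=\tfrac12(AB+BA).$$

Given $A_1,\dots,A_m,C\in\mathcal S$ and $b\in\mathbb R^m$, let $\mathbf AX=(A_j\bullet X)_{j=1}^m$. The primal and dual problems are

$$\min\{C\bullet X:\ \mathbf AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathbf A^Ty+Z=C,\ Z\succeq0\}.\tag{1}$$

By a *solution* we mean a feasible triple $(X,y,Z)$ with $XZ=0$, and by its *norm* we mean $\|(X,Z)\|=(X\bullet X+Z\bullet Z)^{1/2}$. We work with the following model.

**Assumption 1.** The matrices $A_1,\dots,A_m$ are orthonormal.

**Assumption 2.** The pair $(b,C)$ is an arbitrary fixed pair $(\bar b,\bar C)$ plus $\sigma>0$ times a standard Gaussian vector in $\mathbb R^m\times\mathcal S$.

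Any linearly independent constraints can be made orthonormal without changing the Newton iterates $X$ and $Z$. Assumption 1 therefore only fixes the units in which $b$ and $y$ are measured. The $A_j$ are not perturbed.

With zero centering parameter and unit steps, the $XZ+ZX$ method is Newton's method for

$$(\mathbf A^Ty+Z-C,\ \ \mathbf AX-b,\ \ X\circ Z)=0.\tag{2}$$

Let $\mathbf J$ be the Jacobian of (2). Theorem 1 of Alizadeh, Haeberly and Overton [AHO96] says that $\mathbf J$ is nonsingular at a solution that is strictly complementary and primal and dual nondegenerate. Their Corollary 1 deduces quadratic convergence from some ball around that solution. These hypotheses hold for almost all data [AHO97], but the results give no estimate of $\|\mathbf J^{-1}\|$, of the radius of the ball, or of the constant $\gamma$ of quadratic convergence.

We prove a quantitative form of their theorem with optimal exponents. For $\rho\ge\sigma$, outside an event of probability $\vartheta$, any solution of norm at most $\rho$ satisfies

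$$\gamma=O\!\left(\frac{n^4\rho^{1/2}}{\sigma^{3/2}\,\vartheta}\right),\qquad \|\mathbf J^{-1}\|=O\!\left(\frac{n^4\rho^{1/2}}{\sigma^{3/2}\,\vartheta}+\frac{n\rho}{\sigma\,\vartheta}\right).\tag{3}$$

We give examples in which *every* perturbation of norm at most $2n\sigma$ leaves $\gamma$ at least of order $\rho^{1/2}\sigma^{-3/2}/n^4$, with $n=O(\log(\rho/\sigma))$. We also pass from one problem to a segment of problems, and bound the expected number of points on it at which $\mathbf J$ is singular. We do not claim that the powers of $n$ are optimal.

Much of the work following [AHO96] has weakened its hypotheses. Quadratic convergence without nondegeneracy is established in [KSS99, LM05], and without strict complementarity, for a smoothing method, in [CS08]. See [MST26] for a recent superlinear result and a survey. The norm of $\mathbf J^{-1}$ is used as a condition measure in [NO99]. The constants in all these results depend on the instance.

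Smoothed bounds for interior-point methods in LP, with the constraint matrix also perturbed, are due to [ST03, DST11]. Probabilistic studies of SDP include [AB15] and the recent preprints [Pre26, Pre27]. The general tail bounds of [BCL08] involve the degree of the set of ill-posed data, which can be exponential here. Parametric SDP's are known to have finitely many transition points [HMTT22]. For LP, polynomial bounds on the number of shadow vertex pivots under perturbation of the right-hand side go back to [KS06]. A square root dependence on the noise was obtained for the simplex method in [BH25, BBHK25], and this suggested the exponent in (3). Those arguments count vertices and edges of polyhedra, whereas ours compares Jacobian determinants. We know of no earlier result for SDP giving the exponents in (3) or a polynomial count of degenerate points.

Section 2 reduces the Newton system and describes the degenerate data. Section 3 contains the main theorem, Section 4 treats segments, and Section 5 gives the lower bounds. Two determinant lemmas are proved in the Appendix.

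Elements of $\mathcal S$ carry the Frobenius norm, and linear operators carry the operator norm. A prime on a map denotes its derivative, and $\mathbf{adj}$ denotes the adjugate.

## 2 The Newton System in Reduced Form

Let $\mathbf P=\mathbf A^T\mathbf A$, an orthogonal projector, and let $\mathbf P^\perp=\mathbf I-\mathbf P$. After $y$ is eliminated, the linear constraints in (1) read

$$\mathbf PX-\mathbf P^\perp Z=D,\qquad\text{where}\quad D=\mathbf A^Tb-\mathbf P^\perp C.$$

We call $D$ the *data*. By Assumption 2, $D=\bar D+\sigma G$ with $G$ standard Gaussian in $\mathcal S$. Define operators on $\mathcal S$ by

$$\mathbf EH=Z\circ H,\qquad \mathbf FH=X\circ H,\qquad \mathbf T=\mathbf{PF}+\mathbf P^\perp\mathbf E.$$

Then

$$\mathbf J(\Delta X,\Delta y,\Delta Z)=(\mathbf A^T\Delta y+\Delta Z,\ \mathbf A\Delta X,\ \mathbf E\Delta X+\mathbf F\Delta Z).$$

This equals $(0,0,R)$ exactly when, for some $U\in\mathcal S$,

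$$\Delta X=\mathbf P^\perp U,\quad \Delta Z=\mathbf PU,\quad \Delta y=-\mathbf AU,\quad \mathbf T^TU=R.\tag{4}$$

Thus $\mathbf J$ is nonsingular if and only if $\mathbf T$ is.

**Definition 1.** At a solution, let $\gamma=\|\mathbf T^{-1}\|$ and $\kappa=\|(\mathbf E+\mathbf F)\mathbf T^{-1}\|$. These numbers and $\|\mathbf J^{-1}\|$ are taken to be infinite if $\mathbf T$ is singular. The data are *degenerate* if $\mathbf J$ is singular at some solution.

Suppose that $X=Q\,\mathbf{Diag}(\lambda)Q^T$ and $Z=Q\,\mathbf{Diag}(\omega)Q^T$, where $\lambda,\omega\ge0$ and $Q$ is block diagonal and orthogonal, with columns $q_i$. Let $\alpha=(i,j)$ run over the pairs $i\le j$ that lie in a common block. The matrices $q_iq_j^T+q_jq_i^T$, normalized, form an orthonormal basis of $\mathcal S$ in which

$$\mathbf F=\mathbf{Diag}(u),\quad \mathbf E=\mathbf{Diag}(v),\qquad u_\alpha=\frac{\lambda_i+\lambda_j}2,\quad v_\alpha=\frac{\omega_i+\omega_j}2.\tag{5}$$

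Splitting $\mathbf FH$ and $\mathbf EH$ along $\mathbf P$ and $\mathbf P^\perp$ gives the identity

$$\mathbf TH\bullet(\mathbf E+\mathbf F)H=\|\mathbf TH\|^2+\sum_\alpha u_\alpha v_\alpha H_\alpha^2,\tag{6}$$

where the $H_\alpha$ are the coordinates of $H$ in this basis.

**Lemma 1** *At a solution, $\max(\gamma,\kappa/2)\le\|\mathbf J^{-1}\|\le3(\gamma+\kappa)$.*

Proof: We may assume that $\mathbf T$ is nonsingular. Right-hand sides $(0,0,R)$ are covered by (4), in which $\|(\Delta X,\Delta Z)\|=\|U\|$. For a right-hand side $(R_d,r_p,0)$, put $H=\mathbf T^{-1}(\mathbf A^Tr_p-\mathbf P^\perp R_d)$. Since $\mathbf E$ and $\mathbf F$ commute, the system is solved by $\Delta X=\mathbf FH$ and $\Delta Z=-\mathbf EH$. By (5), $\|(\Delta X,\Delta Z)\|$ lies between $\|(\mathbf E+\mathbf F)H\|/\sqrt2$ and $\|(\mathbf E+\mathbf F)H\|$.

This proves the lower bound, and shows that $\|(\Delta X,\Delta Z)\|\le\gamma+\kappa$ for every unit right-hand side. The upper bound follows because $\Delta y=\mathbf A(R_d-\Delta Z)$ and, by (6), $\kappa\ge1$. $\square$

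The next lemma shows that $\gamma$ is the constant of quadratic convergence, up to a factor $2\sqrt n$.

**Lemma 2** *Let $(X,y,Z)$ be a solution with $\gamma<\infty$. Let $\epsilon$ and $\epsilon_+$ be the distances from $(X,Z)$ of the matrix iterates before and after a Newton step for (2). If $\epsilon\le1/(2\gamma)$, the step is defined and $\epsilon_+\le\gamma\epsilon^2$. Moreover, $\limsup_{\epsilon\to0}\epsilon_+/\epsilon^2\ge\gamma/(2\sqrt n)$.*

Proof: Mark quantities at the current iterate with a hat. We have $\|\hat{\mathbf T}-\mathbf T\|\le\epsilon$, so $\|\hat{\mathbf T}^{-1}\|\le2\gamma$. Since (2) is quadratic, $\hat{\mathbf J}$ maps the new error to $(0,0,(\hat X-X)\circ(\hat Z-Z))$. This has norm at most $\epsilon^2/2$, and (4) gives the first claim.

For the second, choose $R$ with $\|R\|=1$ and $\|\mathbf T^{-T}R\|=\gamma$, and take $\hat X-X=\epsilon R/\sqrt2$ and $\hat Z-Z=\epsilon I/\sqrt{2n}$. $\square$

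After one step the error in $y$ has the same norm as the error in $Z$, so it needs no separate treatment.

We now use Minty's parameter $W=X-Z$ [Min62], together with a standard smoothing (see [CT03]). For $W\in\mathcal S$ and $\mu\ge0$, set

$$X_\mu=\tfrac12\big((W^2+4\mu I)^{1/2}+W\big),\qquad Z_\mu=X_\mu-W,\qquad \Psi_\mu(W)=\mathbf PX_\mu-\mathbf P^\perp Z_\mu.$$

Then $X_\mu,Z_\mu\succeq0$ and $X_\mu Z_\mu=\mu I$. Write $\Psi=\Psi_0$. The solutions for data $D$ correspond to the matrices $W$ with $\Psi(W)=D$, and the norm of the solution is $\|W\|$. We may therefore regard $\gamma$ and $\kappa$ as functions of $W$.

If $\mu>0$ or $W$ is nonsingular, then $\Psi_\mu$ is smooth near $W$. Differentiating $X_\mu\circ Z_\mu=\mu I$ and $X_\mu-Z_\mu=W$ gives

$$\Psi_\mu'(W)=\mathbf T(\mathbf E+\mathbf F)^{-1},\tag{7}$$

with the operators evaluated at $(X_\mu,Z_\mu)$. By (6), $\|\Psi_\mu'H\|^2\le H\bullet\Psi_\mu'H$. Hence $\Psi_\mu$ is monotone and $1$-Lipschitz for $\mu>0$, and so is its limit $\Psi$.

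**Lemma 3** *The data $D$ are degenerate if and only if $D=\Psi(W)$ for a singular $W$. Degenerate data have measure zero. Other data have at most one solution.*

Proof: If $W$ is singular, then $u_{ii}=v_{ii}=0$ for some $i$, so $\mathbf T$ is singular.

Conversely, suppose that $D=\Psi(W)$ with $W$ nonsingular, and that $\mathbf TH=0$ with $H\ne0$. By (6), $H$ has no component linking the range of $X$ to the range of $Z$. Thus $\mathbf FH$ is supported on the first range and $\mathbf EH$ on the second, and they are not both zero. The pair $(X+\tau\mathbf FH,\ Z-\tau\mathbf EH)$ satisfies the linear constraints and has zero product for every real $\tau$. The semidefinite cone contains no line, so the interval of $\tau$ on which both matrices are semidefinite has an endpoint. There we obtain a solution whose $W$ is singular.

The singular matrices form a null set and $\Psi$ is Lipschitz, which gives the second claim. Finally, a solution with $\mathbf J$ nonsingular is isolated, and the solution set is convex. $\square$

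## 3 The Jacobian at the Solution

If $g$ is the smallest eigenvalue of $X+Z$, then $\gamma\le\kappa/g$. Estimating these two factors separately loses too much: bounds of order $\rho/(\sigma\vartheta)$ and $1/(\sigma\vartheta)$ would give only $\rho/(\sigma^2\vartheta^2)$. Instead, we move the eigenvalues of $W$ away from zero and compare $\Psi$ with a smoothed, injective map. Where $\gamma$ is large, the second map expands volume much more than the first, and injectivity limits how often this can happen.

Fix $\rho\ge\sigma$ and put

$$\eta=\frac\sigma{\sqrt N},\qquad \delta=\frac\eta{8\sqrt n},\qquad \mu=\frac{\delta^2}{2N},\qquad s=\frac\eta{2\rho},\qquad K=\frac{e\sqrt N}{2\sqrt{s\mu}}.$$

Then $s\le1/2$ and

$$eK=8e^2n^{1/2}N^{7/4}\rho^{1/2}\sigma^{-3/2}\le60\,n^4\rho^{1/2}\sigma^{-3/2}.\tag{8}$$

The comparison map is $\Phi(W)=\Psi_\mu(W)+sW$. It is smooth and strongly monotone, and hence injective.

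Let $\phi$ be the density of $D$, and let $\phi^+(D)=\max_{\|H\|\le\eta}\phi(D+H)$. The inequality

$$\|Y+H\|^2\ge\frac{\|Y\|^2}{1+1/N}-N\|H\|^2$$

shows that $\phi^+$ is at most $e^{1/2}(1+1/N)^{N/2}$ times a Gaussian density. Therefore

$$\int\phi^+(\Phi(W))\det\Phi'(W)\,dW\le\int\phi^+(D)\,dD\le e.\tag{9}$$

We integrate in eigenvalue coordinates, as is done for random SDP's in [AB15]. For $W=Q\,\mathbf{Diag}(w)Q^T$, Weyl's formula [FK94, Chapter VI], applied to each block, gives $dW=c\,V\,dw\,dQ$. Here $c$ is a constant, $w$ ranges over $\mathbb R^n$, $dQ$ is Haar measure, and $V=\prod|w_i-w_j|$ over the pairs $i<j$ in a common block.

A vector $w$ with nonzero entries is uniquely of the form $w^0+ga$, where $a\in\{\pm1\}^n$ is its sign vector, $g=\min_i|w_i|$, and $w^0$ is on the boundary of its orthant. We call the family

$$W_g=Q\,\mathbf{Diag}(w^0+ga)\,Q^T,\qquad g\ge0,$$

a *ray*. Since $dw=dg\,dw^0$, with $dw^0$ the surface measure on the facets of the orthant, there is a measure $\nu$ on the set of rays such that

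$$\int f(W)\,dW=\int\!\!\int_0^\infty f(W_g)\,V(g)\,dg\,d\nu\tag{10}$$

for all measurable $f\ge0$. Along a ray, for $g>0$, define

$$p(g)=V(g)\det\Psi'(W_g),\qquad \hat p(g)=V(g)\det\Phi'(W_g),\qquad r(g)=\frac{V(g)\,\|\mathbf{adj}\,\mathbf T\|}{\det(\mathbf E+\mathbf F)}.$$

In $r(g)$ the operators are those of the unsmoothed pair belonging to $W_g$. By (7), $r(g)=p(g)\gamma(W_g)$ whenever $p(g)>0$.

**Lemma 4** *On every ray the following hold.*

1. *If $0<g\le g'$, then $0\le p(g)\le p(g')$.*
2. *If $0<g\le g'$ and $g'\ge\delta$, then $g\,r(g)\le Kg'\hat p(g')$.*
3. *If $0\le g\le g'\le g+2\delta$, $g'\ge\delta$ and $\|W_g\|\le\rho$, then $\phi(\Psi(W_g))\le\phi^+(\Phi(W_{g'}))$.*

Proof: The basis in (5), and hence the matrix of $\mathbf P$, is constant along the ray. We use the notation $\mathbf T(u,v)$ and $f_s(u,v)$ of the Appendix. Let $u(g),v(g)$ be the vectors (5) for the unsmoothed pair, and put

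$$d_\alpha(g)=u_\alpha(g)+v_\alpha(g)=\tfrac12(|w_i|+|w_j|),\qquad \pi(g)=V(g)\Big/\prod_\alpha d_\alpha(g).$$

Let $\Theta=\mathbf{Diag}(\theta_\alpha)$, where $\theta_\alpha=d_\alpha(g')/d_\alpha(g)$ if $a_i=a_j$, and $\theta_\alpha=1$ otherwise. Since $d_\alpha(g)\ge g$ and $d_\alpha(g')=d_\alpha(g)+g'-g$, we have $1\le\theta_\alpha\le g'/g$.

If $a_i=a_j$, then $|w_i-w_j|$ is constant along the ray. Otherwise $|w_i-w_j|=2d_\alpha$. It follows that

$$\pi(g)=\pi(g')\det\Theta.\tag{11}$$

Put $\tilde u=\Theta u(g)$ and $\tilde v=\Theta v(g)$, so that $\mathbf T(\tilde u,\tilde v)=\mathbf T(u(g),v(g))\,\Theta$. Then, entry by entry,

$$\tilde u\le u(g'),\qquad \tilde v\le v(g').\tag{12}$$

Indeed, if $a_i=a_j$, one of $u_\alpha,v_\alpha$ is zero and the other is $d_\alpha$, so equality holds. If $a_i\ne a_j$, both entries increase with $g$. By (7), (11), (12) and Lemma 5,

$$0\le p(g)=\pi(g')f_0(\tilde u,\tilde v)\le\pi(g')f_0(u(g'),v(g'))=p(g').$$

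This is part 1.

For part 2, let $\hat u,\hat v$ be the vectors (5) for the smoothed pair $(X_\mu,Z_\mu)$ at $W_{g'}$. Smoothing increases every $\lambda_i$ and $\omega_i$, so $\hat u\ge\tilde u$ and $\hat v\ge\tilde v$. Since $\lambda_i\omega_i=\mu$, we also have $\hat u_\alpha\hat v_\alpha\ge\mu$. Since $g'\ge\delta$,

$$\prod_\alpha(\hat u_\alpha+\hat v_\alpha)\le(1+4\mu/\delta^2)^{N/2}\prod_\alpha d_\alpha(g')\le e\prod_\alpha d_\alpha(g').$$

Hence $\pi(g')f_s(\hat u,\hat v)\le e\,\hat p(g')$ by (7). Using $\mathbf{adj}(\mathbf T\Theta)=(\det\Theta)\,\Theta^{-1}\mathbf{adj}\,\mathbf T$, then (11) and Lemma 6, we get

$$r(g)\le\frac{g'}g\,\pi(g')\,\|\mathbf{adj}\,\mathbf T(\tilde u,\tilde v)\|\le\frac{g'}g\,\frac{\sqrt N}{2\sqrt{s\mu}}\,\pi(g')f_s(\hat u,\hat v)\le\frac{g'}g\,K\hat p(g').$$

For part 3, note that $\|W_{g'}-W_g\|\le2\delta\sqrt n=\eta/4$. At $W_{g'}$, smoothing adds the same matrix to $X$ and to $Z$, and its eigenvalues lie in $[0,\mu/\delta]$. It therefore changes $\Psi$ by at most $\sqrt n\,\mu/\delta\le\eta/16$. Thus

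$$\|\Phi(W_{g'})-\Psi(W_g)\|\le\frac\eta4+\frac\eta{16}+s\Big(\rho+\frac\eta4\Big)\le\eta.\qquad\square$$

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $\rho\ge\sigma$ and $t>0$. Then*

$$\Pr\big[\text{some solution has norm}\le\rho\text{ and }\gamma>t\big]\le\frac{120\,n^4\rho^{1/2}}{\sigma^{3/2}\,t},\tag{13}$$

$$\Pr\big[\text{some solution has norm}\le\rho\text{ and }\|\mathbf J^{-1}\|>t\big]\le\frac{720\,n^4\rho^{1/2}}{\sigma^{3/2}\,t}+\frac{36\,n\rho}{\sigma\,t}.\tag{14}$$

Proof: Let $\Omega$ be the set of $W$ with $\|W\|\le\rho$ and $t<\gamma(W)<\infty$. By Lemma 3, the area formula and (10), the probability in (13) is at most

$$\int_\Omega\phi(\Psi(W))\det\Psi'(W)\,dW=\int\!\!\int_{\{g:\,W_g\in\Omega\}}\phi(\Psi(W_g))\,p(g)\,dg\,d\nu.\tag{15}$$

Fix a ray. For $j=0,1,\dots$, let $I_j=(j\delta,(j+1)\delta]$ and $B_j=\{g\in I_j:W_g\in\Omega\}$. Take $g^*\in B_j$ and $g'\in I_{j+1}$. Since $p(g^*)\le r(g^*)/t$, parts 1 and 2 of Lemma 4 give

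$$\int_{j\delta}^{g^*}p(g)\,dg\le(g^*-j\delta)\,p(g^*)\le\frac{g^*-j\delta}{g^*}\cdot\frac{Kg'\hat p(g')}t\le\frac{2\delta K}t\,\hat p(g').$$

The last step uses $(g^*-j\delta)/g^*\le1/(j+1)$ and $g'\le(j+2)\delta$. Let $g^*$ tend to $\sup B_j$ and apply part 3 of Lemma 4. For every $g'\in I_{j+1}$ we obtain

$$\int_{B_j}\phi(\Psi(W_g))\,p(g)\,dg\le\frac{2\delta K}t\,\phi^+(\Phi(W_{g'}))\,\hat p(g'),$$

which is also true when $B_j$ is empty. Now average over $g'\in I_{j+1}$, sum over $j$, and integrate over the rays. By (10) and (9), the quantity (15) is at most

$$\frac{2K}t\int\phi^+(\Phi(W))\det\Phi'(W)\,dW\le\frac{2eK}t.$$

Together with (8), this proves (13).

The estimate for $\kappa$ needs only the area formula for a monotone map, in the spirit of [AA99]. The map $\Phi_0(W)=\Psi(W)+sW$ is injective, and it is smooth at nonsingular $W$. Where $\kappa$ is finite, Lemma 5 gives $s\kappa\det\Psi'\le\det\Phi_0'$. If $\|W\|\le\rho$, then $\|\Phi_0(W)-\Psi(W)\|\le\eta$. So the probability of a solution with norm at most $\rho$ and $\kappa>t$ is at most

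$$\frac1{st}\int\phi^+(\Phi_0(W))\det\Phi_0'(W)\,dW\le\frac e{st}\le\frac{6n\rho}{\sigma t}.$$

By Lemma 1, $\|\mathbf J^{-1}\|>t$ implies $\gamma>t/6$ or $\kappa>t/6$. This proves (14). $\square$

Theorem 1 makes no feasibility assumption. Strict feasibility, which is assumed in [AHO96], supplies a value of $\rho$.

**Corollary 1** *Let Assumptions 1 and 2 hold. Suppose that the unperturbed problem has feasible matrices $X^0,Z^0\succeq2\zeta I$, where $\zeta\ge\sigma$. For $0<\vartheta<1$, put*

$$\rho=\frac{3\,X^0\bullet Z^0}\zeta,\qquad t=\frac{120\,n^4\rho^{1/2}}{\sigma^{3/2}\,\vartheta}.$$

*With probability at least $1-\vartheta-N\sigma^2/\zeta^2$, the following hold. The perturbed problem has a unique solution $(X,y,Z)$, and $\mathbf J$ is nonsingular there. Newton's method for (2) converges to it from every starting point whose matrix part is within $1/(2t)$ of $(X,Z)$, with $\epsilon_+\le t\epsilon^2$ at every step.*

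Proof: By Markov's inequality, $\|D-\bar D\|\le\zeta$ except with probability $N\sigma^2/\zeta^2$. When this holds, $X^1=X^0+\mathbf P(D-\bar D)$ and $Z^1=Z^0-\mathbf P^\perp(D-\bar D)$ are feasible, with $\zeta I\preceq X^1\preceq\frac32X^0$ and $\zeta I\preceq Z^1\preceq\frac32Z^0$. A solution therefore exists. Every solution satisfies $(X-X^1)\bullet(Z-Z^1)=0$, so

$$\zeta\,\mathbf{tr}(X+Z)\le X\bullet Z^1+X^1\bullet Z=X^1\bullet Z^1\le\zeta\rho.$$

Also $\rho\ge12n\zeta\ge\sigma$. Now apply (13), Lemma 2 and the convexity of the solution set. $\square$

The proof of Theorem 1 uses the Gaussian law only through $\int\phi^+\le e$. This inequality also holds for the uniform law on a ball of radius $\sigma\sqrt N$, since $(1+1/N)^N\le e$. Thus (13) and (14) bound the fraction of badly conditioned data in every such ball.

## 4 Degenerate Points on a Segment

Although degenerate data have measure zero, a one-parameter family of problems may be forced to cross them. Fix a direction $(\dot b,\dot C)$. Let $\mathcal N$ be the number of $\tau\in[0,1]$ for which the problem with right-hand side $b+\tau\dot b$ and cost $C+\tau\dot C$ is degenerate and has only solutions of norm at most $\rho$.

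On an interval of solvable, nondegenerate problems, the inverse function theorem for $\Psi$ shows that the solution is analytic in $\tau$ and that the ranks of $X$ and $Z$ are constant. So, if every problem on the segment is solvable and all solutions have norm at most $\rho$, the solution path has at most $\mathcal N+1$ analytic pieces.

**Theorem 2** *Under Assumptions 1 and 2, for $\rho\ge\sigma$,*

$$\mathbb E\,\mathcal N\le60\,n^4\rho^{1/2}\sigma^{-3/2}\,\|(\dot b,\dot C)\|.$$

Proof: Put $\dot D=\mathbf A^T\dot b-\mathbf P^\perp\dot C$, so that $\|\dot D\|\le\|(\dot b,\dot C)\|$, and define $\Xi(W,\tau)=\Psi(W)-\tau\dot D$. By Lemma 3, every $\tau$ counted by $\mathcal N$ satisfies $\Xi(W,\tau)=D$ for a singular $W$ with $\|W\|\le\rho$.

The matrices with two or more zero eigenvalues form a set of dimension at most $N-2$. Since $\Xi$ is Lipschitz, they occur only for a null set of $D$. We may therefore restrict $W$ to the smooth hypersurface $\Gamma$ of matrices with exactly one zero eigenvalue.

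Near a point of $\Gamma$, the eigenvalue $w_i$ that vanishes there is a smooth function with unit gradient $q_iq_i^T$. Apply (10) to the two-sided layer $g<\epsilon$, divide by $2\epsilon$, and let $\epsilon\to0$. This identifies the surface measure on $\Gamma$:

$$\int_\Gamma f\,dS=\frac12\int f(W_0)\,V(0)\,d\nu.\tag{16}$$

The map $\Psi$ is smooth up to $\Gamma$ from either side, because $w_i$ is separated from the other eigenvalues. Its derivatives along $\Gamma$ are the limits of the columns of $\Psi'$ other than column $(i,i)$. Let $\chi$ be the norm of row $(i,i)$ of $\mathbf{adj}\,\Psi'$. This row depends only on those columns, so $\chi$ extends continuously to $\Gamma$.

On $\Gamma\times[0,1]$, the derivative of $\Xi$ is obtained from $\Psi'$ by replacing column $(i,i)$ with $-\dot D$. Its determinant is thus at most $\chi\|\dot D\|$ in absolute value, and the area formula gives

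$$\mathbb E\,\mathcal N\le\|\dot D\|\int_0^1\!\!\int_{\Gamma,\ \|W\|\le\rho}\phi(\Psi(W)-\tau\dot D)\,\chi(W)\,dS\,d\tau.\tag{17}$$

The center of $\phi$ is arbitrary, so it is enough to bound the inner integral for $\tau=0$.

By (7),

$$\mathbf{adj}\,\Psi'=\frac{(\mathbf E+\mathbf F)\,\mathbf{adj}\,\mathbf T}{\det(\mathbf E+\mathbf F)}.$$

On a ray starting in $\Gamma$, the diagonal entry of $\mathbf E+\mathbf F$ with index $(i,i)$ is $g$. Hence $V(g)\chi(W_g)\le g\,r(g)$. Let $g\to0$ and use parts 2 and 3 of Lemma 4. If $\|W_0\|\le\rho$ and $\delta\le g'\le2\delta$, we find

$$\phi(\Psi(W_0))\,V(0)\,\chi(W_0)\le2\delta K\,\phi^+(\Phi(W_{g'}))\,\hat p(g').$$

Average over $g'$ and integrate over the rays. By (16), (10) and (9), the inner integral in (17) is at most $eK$. The result follows from (8). $\square$

## 5 Lower Bounds

The following construction uses a deformed cube of Klee–Minty type [KM72], scaled so that its dual multipliers follow a tent map. Repeated folding appears in the polyhedral approximations of [BN01], which were used for smoothed lower bounds on the simplex method in [HLZ22]. Here the construction must also withstand noise in the off-diagonal entries.

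**Theorem 3** *Let $n=2k\ge4$, $\sigma>0$ and $\rho=49\,n^22^n\sigma$. For every block structure there are orthonormal constraint matrices and a center $\bar D$ with the following property.*

1. *Every $D$ with $\|D-\bar D\|\le2n\sigma$ has a solution, and all its solutions have norm at most $\rho$ and*
$$\gamma\ge\frac{\rho^{1/2}}{126\,n^4\sigma^{3/2}}.$$
*Under Assumption 2 this happens with probability at least $3/4$.*

*In the LP case, with the same constraints and under Assumption 2, the following also hold.*

2. *For every $t>0$ there is a center for which the probability in (13) is at least*
$$\frac18\min\Big(1,\ \frac{\rho^{1/2}}{11\,n^3\sigma^{3/2}\,t}\Big).$$
3. *For the center $\bar D$ and a direction of norm $\sqrt2\,\sigma$, we have $\mathcal N\ge(\rho/\sigma)^{1/2}/(56n^3)-1$ with probability at least $1/2$.*

Proof: Scaling the data scales the solutions by the same factor and $\gamma$ by its reciprocal, so we may take $\sigma=1$. Then $2^k=\rho^{1/2}/(7n)$. Put

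$$\beta=2n,\qquad B=64\beta,\qquad c_j=(j+1)\beta.$$

Note that $c_k\le\frac32n^2$ and $c_{k+1}\le2n^2$.

Group the diagonal positions into $k$ pairs. Write $X_j^+,X_j^-$ for the diagonal entries of $X$ in pair $j$, and similarly for other matrices. The constraints prescribe all off-diagonal entries of $X\in\mathcal S$, and the values of

$$\ell_j(X)=X_j^++X_j^--2(X_{j+1}^+-X_{j+1}^-),\qquad j=1,\dots,k,$$

where $X_{k+1}^\pm=0$. Take for $A_1,\dots,A_m$ an orthonormal basis of the span of these functionals. Let $\bar X$ and $\bar C$ be diagonal, with

$$\bar X_j^\pm=\tfrac12B(k-j+1)4^{k-j},\qquad \bar C_j^\pm=c_j,$$

and let $\bar b=\mathbf A\bar X$. The data $\bar D+G$ are represented by $b=\mathbf A(\bar X+G)$ and $C=\bar C-G$.

Suppose that $\|G\|\le\beta$. By Markov's inequality this has probability at least $3/4$. Both $\bar X+G$ and $\bar C-G$ are positive definite, so a solution exists. Let $X,Z$ belong to any solution.

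*The primal matrix.* We have $|\ell_j(G)|\le\sqrt{10}\,\beta\le B/2$ and $|X_{j+1}^+-X_{j+1}^-|\le X_{j+1}^++X_{j+1}^-$. Downward induction on $j$ gives

$$\tfrac12B\,4^{k-j}\le X_j^++X_j^-\le2B(k-j+1)4^{k-j}.$$

In particular, $\mathbf{tr}\,X\le43\,n^22^n$. Call a position in pair $j$ that carries the larger entry its *leading* position, breaking ties arbitrarily. That entry is at least $16\beta\,4^{k-j}$. The rest of its column agrees with $G$, and so has norm at most $\beta$. From $ZX=0$ we conclude that

$$\|\text{leading column of }Z\text{ in pair }j\|\le z\,4^{j-k},\qquad\text{where } z=\|Z\|/16.\tag{18}$$

*The dual matrix.* Let $y_j$ now denote the multiplier of $\ell_j$, with $y_0=0$. Then

$$Z_j^\pm=C_j^\pm-y_j\pm2y_{j-1}.$$

By (18), $0\le\min(Z_j^+,Z_j^-)\le z4^{j-k}$. Since $|C_j^\pm-c_j|\le\beta$, it follows that

$$|y_j|\le\big|c_j-2|y_{j-1}|\big|+\beta+z4^{j-k}.$$

Induction gives $|y_j|\le c_{j+1}+2z4^{j-k}$. Therefore

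$$\|Z\|\le\mathbf{tr}\,Z=\sum_j(C_j^++C_j^--2y_j)\le4kc_{k+1}+\tfrac{16}3z\le4n^3+\tfrac13\|Z\|.$$

Thus $\|Z\|\le6n^3$, and the solution has norm at most $\rho$.

*A test direction.* Define a diagonal matrix $U$ by setting $U_k^\pm=\pm1$ and then, for $j=k-1,\dots,1$, placing $2(U_{j+1}^+-U_{j+1}^-)$ in the leading position of pair $j$ and zero in the other position. Then $\mathbf PU=0$. For $j<k$, the nonzero entry in pair $j$ has modulus $2^{k-j+1}$, so $\|U\|\ge2^k$. By (18),

$$\|\mathbf T^TU\|=\|Z\circ U\|\le2\|Z\|+\sum_{j<k}2^{k-j+1}z4^{j-k}\le3\|Z\|\le18n^3.$$

Hence $\gamma\ge2^k/(18n^3)$, which proves part 1.

*The LP case.* Here the leading entries of $Z$ vanish, so that

$$y_j=\min(C_j^++2y_{j-1},\ C_j^--2y_{j-1}),\qquad \|\mathbf T^TU\|=|Z_k^+-Z_k^-|.\tag{19}$$

The induction above gives $|y_j|\le c_{j+1}$, and so $|Z_j^+-Z_j^-|\le2\beta+4c_j\le5c_k$.

For part 2, replace $\bar C_k^\pm$ by $c_k\pm\xi$, where $|\xi|\le3c_k$. The primal feasible set is unchanged and compact, so a solution still exists and satisfies (19). The multipliers $y_1,\dots,y_{k-1}$ are unchanged, while $Z_k^+-Z_k^-$ is shifted by $2\xi$. Also $\mathbf{tr}\,Z\le(5k+6)c_k\le6n^3$, so the norm of the solution is still at most $\rho$.

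Put $\epsilon=\min(c_k,2^k/t)$ and choose $\xi$ uniformly. For each $G$ with $\|G\|\le\beta$, we have $|Z_k^+-Z_k^-|<\epsilon$ with probability $\epsilon/(6c_k)$, and in that case $\gamma>t$ by (19). By Fubini's theorem, some fixed $\xi$ gives probability at least $\epsilon/(8c_k)$ over $G$. This proves part 2.

For part 3, let $\dot b=0$, and let $\dot C$ have ones in the first pair and zeros elsewhere. With probability at least $5/9$ we have $\|G\|\le3n/2$. Then $|C_j^\pm-c_j|\le\beta$ along the whole segment, so all the bounds above apply.

By (19), $y_k$ is a piecewise linear function of $\tau$ with slopes $\pm2^{k-1}$, and $|y_k|\le2n^2$. Each linear piece thus has length at most $8n^2/2^k$, and there are at least $2^k/(8n^2)-1$ breakpoints. The solution is not differentiable at a breakpoint, so the data there are degenerate. $\square$

A small example completes the picture for a single block. Take $n=2$, $m=1$, $A_1=I/\sqrt2$ and $\bar C=0$. For $b>0$ the solution has

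$$X=\lambda q_1q_1^T,\quad Z=\omega q_2q_2^T,\qquad \lambda=\sqrt2\,b,\quad \omega=\sqrt2\,\|\mathbf P^\perp C\|.$$

Applying $\mathbf T$ to $q_1q_1^T$ and to $q_1q_2^T+q_2q_1^T$ shows that $\gamma\ge1/\lambda$ and $\kappa\ge\lambda/\omega$. If $\bar b=0$ and $\rho,\sigma$ are fixed, the probability in (13) is therefore at least a positive constant times $1/t$ for large $t$. If $\bar b=\rho/2$ and $\rho/\sigma$ is large, then with probability at least $1/2$ the solution has norm at most $\rho$ and $\kappa$ is at least a constant times $\rho/\sigma$. By Lemma 1 and Theorem 3, neither term in (14) can be dropped.

We can now say precisely in what sense the exponents are optimal. Suppose that, for single-block problems, (13) held with a right-hand side $\mathrm{poly}(n)\,(\rho/\sigma)^{a_1}(\sigma t)^{-a_2}$, where $a_2>0$. The small example forces $a_2\le1$. Part 1 of Theorem 3 forces $a_1\ge a_2/2$, because $\rho/\sigma$ is exponential in $n$ there. Theorem 1 attains both limits. For LP, parts 2 and 3 show further that (13) is tight for all $t$ at once, and that Theorem 2 is tight, up to powers of $n$, for the values of $\rho/\sigma$ in Theorem 3.

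These lower bounds concern $\gamma$, $\|\mathbf J^{-1}\|$ and $\mathcal N$. The full basin of attraction of Newton's method may be larger than the ball in Corollary 1.

## Appendix. Determinant Inequalities

Let $\mathbf P$ be any orthogonal projector on $\mathbb R^N$. For nonnegative $u,v\in\mathbb R^N$ and $s\ge0$, define

$$\mathbf T(u,v)=\mathbf P\,\mathbf{Diag}(u)+\mathbf P^\perp\mathbf{Diag}(v),\qquad \mathbf S=\mathbf{Diag}(u+v),\qquad f_s(u,v)=\det(\mathbf T+s\mathbf S).$$

The computation giving (6) applies to all such $u$ and $v$:

$$(\mathbf Th)^T\mathbf Sh=\|\mathbf Th\|^2+\sum_\alpha u_\alpha v_\alpha h_\alpha^2.\tag{20}$$

In particular, $\mathbf T$ is nonsingular when $u$ and $v$ are positive.

**Lemma 5** *The function $f_s$ is nonnegative, and nondecreasing in each entry of $u$ and $v$. If $\mathbf T$ is nonsingular and $t_\alpha$ is row $\alpha$ of $\mathbf T^{-1}$, then*

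$$f_s\ge s\,\|\mathbf{ST}^{-1}\|\,f_0\qquad\text{and}\qquad f_s\ge\big(1+s\,u_\alpha v_\alpha\|t_\alpha\|^2\big)f_0.$$

Proof: Column $\alpha$ of $\mathbf T+s\mathbf S$ is linear in $(u_\alpha,v_\alpha)$. Writing $\mathbf 1_B$ for the indicator vector of $B\subseteq\{1,\dots,N\}$, we get

$$f_s(u,v)=\sum_Bf_s(\mathbf 1_B,\mathbf 1-\mathbf 1_B)\prod_{\alpha\in B}u_\alpha\prod_{\alpha\notin B}v_\alpha.$$

In each coefficient $\mathbf S=\mathbf I$, so $\mathbf T$ has positive semidefinite symmetric part by (20). Hence $\det(\mathbf T+s\mathbf I)\ge0$, which proves the first assertion.

Now put $\mathbf L=\mathbf{ST}^{-1}$, so that $f_s=f_0\det(\mathbf I+s\mathbf L)$. By (20), the symmetric part of $\mathbf L$ is

$$\mathbf L_0=\mathbf I+\mathbf T^{-T}\mathbf{Diag}(u_\alpha v_\alpha)\,\mathbf T^{-1}\succ0.$$

It follows that $\|(\mathbf I+s\mathbf L)h\|^2\ge\|h\|^2+s^2\|\mathbf Lh\|^2$. All singular values of $\mathbf I+s\mathbf L$ are thus at least one, and the largest is at least $s\|\mathbf L\|$. This gives the first inequality.

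For the second we use the Ostrowski–Taussky inequality [HJ13, Section 7.8]: if a real matrix has positive definite symmetric part, its determinant is at least that of its symmetric part. Thus

$$\det(\mathbf I+s\mathbf L)\ge\det(\mathbf I+s\mathbf L_0)\ge1+s\,\mathbf{tr}\,\mathbf L_0\ge1+s\,u_\alpha v_\alpha\|t_\alpha\|^2.\qquad\square$$

**Lemma 6** *Let $0\le u\le\hat u$ and $0\le v\le\hat v$, with $\hat u_\alpha\hat v_\alpha\ge\mu>0$ for all $\alpha$. Then, for $s>0$,*

$$\|\mathbf{adj}\,\mathbf T(u,v)\|\le\frac{\sqrt N}{2\sqrt{s\mu}}\,f_s(\hat u,\hat v).$$

Proof: By continuity we may assume that $u$ and $v$ are positive. Fix $\alpha$, and form $(u',v')$ from $(u,v)$ by replacing $(u_\alpha,v_\alpha)$ with $(\hat u_\alpha,\hat v_\alpha)$. This alters only column $\alpha$ of $\mathbf T$, so it leaves row $\alpha$ of the adjugate unchanged. That row is therefore $f_0(u',v')\,t'_\alpha$, where $t'_\alpha$ is row $\alpha$ of $\mathbf T(u',v')^{-1}$. By Lemma 5,

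$$f_s(\hat u,\hat v)\ge f_s(u',v')\ge\big(1+s\mu\|t'_\alpha\|^2\big)f_0(u',v')\ge2\sqrt{s\mu}\,f_0(u',v')\,\|t'_\alpha\|.$$

So each of the $N$ rows of the adjugate has norm at most $f_s(\hat u,\hat v)/(2\sqrt{s\mu})$. $\square$
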